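# Recovering Sparse Similarities from Few Data Points: Efficient Algorithm and Near-Optimal Rates for Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that a sparse similarity function can be recovered from triplet judgments. Standard compressed sensing does not explain this, because judgments on a common pool of points are strongly dependent. We give a recovery theory for independent features with known frequencies and centered log-concave nonzero values. Suppose the similarity matrix is symmetric with $k$ nonzero entries, at most $\Delta$ per row, on features of frequency at least $p$. Suppose also that no row is much larger than a typical similarity value and that the matrix is not close to rank one. Then a polynomial-time algorithm reaches error $\tilde O((k+\Delta/p+1/p^2)/T)$ from $T$ random noiseless judgments, once the pool has $n\ge\tilde O(\sqrt k+\Delta+1/p)$ points. For dense data, all $n^3$ judgments give error $\tilde O(k/n^3)$, and both the rate and the pool size are optimal up to logarithms. For matrices with boundedly many entries per row, comparable weights and a common feature frequency, we prove matching bounds at every density. On very sparse data, the relevant feature pairs can be found long before their weights can be estimated.

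## 1 Introduction

Documents, molecules and user histories are described by many features, few of which occur in any one item. Usually only some of these features, and some of their pairwise interactions, decide whether two items are alike. A practitioner who learns a similarity often wants to know which ones.

Liu and Bellet (2018) learn a bilinear similarity $S_M(x,x')=x^\top Mx'$ from judgments of the form "$x$ is more similar to $y$ than to $z$". Their matrix is a combination of a few bases $(e_i\pm e_j)(e_i\pm e_j)^\top$. They observe experimentally that a sparse ground truth can be recovered, and they ask under what conditions this can be proved.

The question involves two resources: the number $n$ of points and the number $T\le n^3$ of judgments. Treating judgments as independent measurements spends three new points on each. Generalization bounds allow points to be reused, but they count $n$ points as about $n$ observations. Neither view tells us how much the $n^3$ judgments on a small pool reveal.

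In this paper, we answer the question for independent features with known frequencies and centered log-concave nonzero values. Our algorithm alternates perceptron updates with a thresholding step that limits the number of entries per row. It uses only triplets whose score varies appreciably with each of the three points. On such triplets, the noise caused by reusing points shrinks in proportion to the current error, so it does not limit the final accuracy.

Up to logarithmic factors, and for noiseless judgments, we obtain the following results.

- **Dense data.** Consider symmetric matrices with $k$ nonzero entries, at most $\Delta$ per row, that are not close to rank one. Error $\varepsilon$ requires $\sqrt k+\Delta+(k/\varepsilon)^{1/3}$ points and $k/\varepsilon$ judgments, and these suffice. The pool can be much smaller than the number of relevant features.
- **Sparse data.** The upper bound extends to arbitrary frequencies, with a polynomial dependence on a coherence parameter and on the inverse frequency of the rarest relevant feature. The ambient dimension plays no role.
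- **Every density.** For matrices with boundedly many entries per row, comparable weights and relevant features of frequency $p$, we determine both resources for all $p$. There are three regimes, separated at $p=k^{-1/2}$ and $p=k^{-1}$.

Section 2 reviews earlier work. Section 3 presents the model and the algorithm, Section 4 states the guarantees, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Background and Related Work

We discuss similarity learning first, and then the parts of compressed sensing on which we build.

### 2.1 Metric and Similarity Learning

**Generalization bounds.** The empirical risk over all triplets is a $U$-statistic. The resulting bounds have order $n^{-1/2}$, or at best $n^{-1}$ under low noise (Clémençon et al., 2008). A subsample of $O(n)$ triplets retains the $n^{-1/2}$ rate (Clémençon et al., 2016). These results concern the risk under general distributions. For recovery in our model, judgments remain useful all the way to $n^3$.

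**Recovery of a metric.** The closest work is that of Jain et al. (2017), who study low-rank and row-sparse metrics under a known link function. Their identification theorem requires the points to span the feature space. Olson et al. (2026) estimate a low-rank metric from Bradley–Terry triplets, treating the dimension as fixed. Kadioglu et al. (2021) estimate a linear score from noisy comparisons within a Gaussian pool. For ordinal embedding, where there are no features, Ellenberg and Jain (2019) give experimental evidence for an error near $n^{-2}$. This is the ratio of parameters to triplets, as is our rate $k/n^3$.

### 2.2 Compressed Sensing

**One-bit measurements.** Jacques et al. (2013) showed that $T$ sign measurements cannot locate a $k$-sparse vector more accurately than order $k/T$. They also introduced binary iterative hard thresholding. Matsumoto and Mazumdar (2022) proved that this method attains the rate, up to logarithms, for independent Gaussian measurements. Our update and one of our lower bounds follow this line of work.

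We also borrow localization near the decision boundary (Balcan et al., 2007; Zhang, 2018), thresholding at a relaxed sparsity level (Jain et al., 2014), and medians of $U$-statistics (Joly and Lugosi, 2016).

**Two-sided sketches.** Dasarathy et al. (2013) recover a $d\times d$ matrix with $\Delta$ entries per row and column from a real-valued sketch of side $O(\sqrt{\Delta d}\log d)$, built from random binary matrices. The square-root scaling and the need to limit entries per row come from their work. In our setting, only the order within each row of the sketch is visible.

## 3 Proposed Approach

We formulate the recovery problem in Section 3.1 and describe the algorithm in Section 3.2.

### 3.1 Problem Formulation

**Data.** A point $x\in\mathbb R^d$ has coordinates $x_i=\xi_ig_i$, where all the $\xi_i$ and $g_i$ are independent. The variable $\xi_i$ is Bernoulli with known mean $p_i$, and we call $\xi$ the *mask* of $x$. The value $g_i$ has a log-concave density with mean 0 and variance 1. This density is unknown and may depend on $i$. The average number of nonzero features is $s=\sum_ip_i$.

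We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and set
$$\|M\|_\mu^2=\mathbb E\,S_M(x,x')^2=\sum_{i,j}p_ip_jM_{ij}^2 .$$
Judgments cannot determine the scale of $M$, so we measure the error by
$$\operatorname{err}(\hat M,M)=\left\|\frac{\hat M}{\|\hat M\|_\mu}-\frac{M}{\|M\|_\mu}\right\|_\mu .$$

**Judgments.** We fix $M$ and draw $n$ independent points. Each ordered triplet $(x,y,z)$ of distinct points is judged independently with probability $q$, and we write $T=qn^3$. The judgment $\ell\in\{-1,0,1\}$ is the sign of $S_M(x,y)-S_M(x,z)$, negated independently with a known probability $\eta\le1/4$.

**Ground truth.** Let $P=\operatorname{diag}(p_i)$ and $W=P^{1/2}MP^{1/2}/\|M\|_\mu$, so that $\|W\|=1$. We use three assumptions, with known parameters and $\kappa\ge2$.

- **(A1)** $M$ is symmetric and nonzero. It has at most $k$ nonzero entries and at most $\Delta$ per row. Row $i$ vanishes whenever $p_i<p$.
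- **(A2)** Every row of $M$ has Euclidean norm at most $\kappa\|M\|_\mu$.
- **(A3)** $\|W\|_{\rm op}^2\le1-1/\kappa$.

**Remark 1 (Scope of the assumptions).** A combination of $m$ bases of Liu and Bellet has $k\le4m$. For dense data, meaning that all $p_i=1$, (A2) always holds. Assumption (A3) only excludes matrices close to rank one, and we also give a bound without it. No lower bound is imposed on the nonzero entries.

### 3.2 Algorithm

We delete the features with $p_i<p$, which leaves at most $s/p$ of them. We then divide feature $i$ by $\sqrt{p_i}$. In these coordinates $\mathbb E\,xx^\top=I$ and the ground truth is $W$.

Let $D_x=\operatorname{diag}(\xi_i/\sqrt{p_i})$ be the scaled mask of $x$. For a triplet, put $w=y-z$ and $D=(D_y^2+D_z^2)^{1/2}$.

#### 3.2.1 Update Direction

For a matrix $U$, let
$$\rho(U)=\tfrac12\big(\|U\|^4-\|U^\top U\|^2\big),$$
which is the sum of its squared $2\times2$ minors. Given a symmetric estimate $\hat W$, define
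$$\Pi_1=\|D_y\hat Wx\|^2,\qquad \Pi_2=\|D_z\hat Wx\|^2,\qquad \Pi_3=\rho(D_x\hat WD).$$
If $\rho(\hat W)<1/(4\kappa)$, we set $\Pi_3=1$ instead. Let $\omega=\mathbb 1[\min(\Pi_1,\Pi_2,\Pi_3)\ge\tau]$. These three tests ensure that the predicted score $u=x^\top\hat Ww$ varies with $y$, $z$ and $x$, respectively.

At error level $\varepsilon$, the residual of a triplet is
$$f=\omega\;\mathbb 1\big[|u|\le b\varepsilon/p\big]\Big(\frac{\ell}{1-2\eta}-\operatorname{sign}u\Big).\tag{1}$$

A *batch* consists of three disjoint groups of $N$ unused points, one for each position in the triplet. It gives the estimate
$$\tilde G=\frac1{qN^3}\sum_{\text{judged }(x,y,z)}f\,xy^\top\qquad\text{of}\qquad G=\mathbb E[f\,xy^\top].\tag{2}$$
We let $\hat G$ be the symmetric part of the entrywise median of $R$ such estimates.

#### 3.2.2 Trimming

A *$(k,\Delta)$-pattern* is a set of at most $k$ positions, with at most $\Delta$ in each row and column. A matrix is *$K$-flat* if, for all $i,j$, its $i$-th row and column have norm at most $K\sqrt{p_i}$ and its $(i,j)$ entry has magnitude at most $K\sqrt{p_ip_j}$.

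Given an integer $r\ge1$, the operation $\operatorname{Trim}(Y)$ has three steps.

1. Scan the entries by decreasing magnitude. Keep an entry if the kept positions still form an $((r+1)k,(r+1)\Delta)$-pattern. Set the others to zero.
2. Shrink the rows, then the columns, then the entries that exceed the bounds for $K$-flatness, down to those bounds.
3. Take the symmetric part.

**Proposition 1.** *The matrix $\operatorname{Trim}(Y)$ is symmetric and $K$-flat. Let $U$ be symmetric, $K$-flat and supported on a $(k,\Delta)$-pattern. Then there is an $((r+2)k,(r+2)\Delta)$-pattern $\Omega$ such that*
$$\|\operatorname{Trim}(Y)-U\|\le\big(1+\sqrt{3/r}\big)\,\|(Y-U)_\Omega\| .$$

*Proof.* Let $\Omega_0$ be the support of $U$, let $\Omega_1$ be the kept positions, and put $\Omega=\Omega_0\cup\Omega_1$. A rejected entry is no larger than $r\Delta$ entries of $\Omega_1\setminus\Omega_0$ in its row, or $r\Delta$ such entries in its column, or $rk$ such entries overall. Summing over the three cases gives
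$$\|Y_{\Omega_0\setminus\Omega_1}\|^2\le\tfrac3r\|Y_{\Omega_1\setminus\Omega_0}\|^2\le\tfrac3r\|(Y-U)_\Omega\|^2 .$$
Since $Y_{\Omega_1}-U=(Y-U)_\Omega-Y_{\Omega_0\setminus\Omega_1}$, the bound holds after step 1.

Each later operation is a projection onto a convex set containing $U$, so it cannot increase the distance to $U$. Shrinking never increases the magnitude of an entry, so the matrix is $K$-flat after step 2. Flatness is preserved by transposition and averaging. ∎

#### 3.2.3 Overall Procedure and Complexity

> **Algorithm 1** (trimming uses $K=\kappa/\gamma_0$)
>
> 1. *Round 0.* Compute $\hat G$ with $f=\ell/(1-2\eta)$. Set $Z=\operatorname{Trim}(\beta_0\hat G)$, $\hat W=Z/\|Z\|$ and $\varepsilon=1-\gamma_0$.
> 2. While $\varepsilon\ge\varepsilon_*$:
>    - compute $\hat G$ from fresh batches, using (1);
>    - set $Z=\operatorname{Trim}(\hat W+\beta\hat G)$ and $\hat W=Z/\|Z\|$;
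>    - multiply $\varepsilon$ by $1-\gamma$.
> 3. Return $\hat M=P^{-1/2}\hat WP^{-1/2}$.

If some $Z$ vanishes, the algorithm returns an arbitrary estimate. The parameters are fixed in Appendices B and D.

The algorithm handles at most $n^3$ triplets and matrices of side at most $s/p$. Our guarantees require $n\ge1/p$, so the number of arithmetic operations is polynomial in $n$ and $s$, whatever the value of $d$.

## 4 Recovery Analysis

We show that (i) the expected update reduces the error, (ii) a small pool estimates this update accurately, and (iii) the resulting requirements are nearly optimal for dense data and for the balanced matrices defined below.

### 4.1 Setup and Notations

Fix a failure probability $\delta\in(0,1)$ and put
$$\Lambda=\frac{n(s+1)}\delta,\qquad L=\log\Lambda,\qquad \Delta_*=\Delta+\frac1p,\qquad k_*=k+\frac\Delta p+\frac1{p^2}.$$
The letters $c,C$ denote positive absolute constants unless stated otherwise.

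In the analysis of Algorithm 1 we assume (A1), (A2) and condition (3) below. We use a large absolute constant $A$, chosen last, and three conventions in which $c,C$ do not depend on $A$.

- $a\lesssim a'$ means $a\le(A\kappa L)^Ca'$.
- An event is *typical* if it fails with probability at most $\Lambda^{-A}$.
- A quantity is *negligible*, written $\mathrm{negl}$, if it is $\lesssim\Lambda^{C-cA}$.

Every variable that we integrate has second moment $\lesssim\Lambda^C$. By Cauchy–Schwarz, restricting an expectation to a typical event changes it negligibly. For large $A$, negligible terms are smaller than $n^{-10}$ divided by any of the finitely many factors hidden in $\lesssim$.

Let $n^{-3}\le\varepsilon\le1-\gamma_0$. An estimate $\hat W$ is *admissible at level $\varepsilon$* if it is symmetric, has norm one, is $(\kappa/\gamma_0^2)$-flat, and makes an acute angle $\psi$ with $W$ such that $\sin\psi\le\varepsilon$. For such an estimate we put
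$$t=1/\cos\psi,\qquad H=tW-\hat W .$$
Then $1\le t\le1/\gamma_0$, $\langle H,\hat W\rangle=0$ and $\|H\|\le t\varepsilon$. The parameter $\gamma_0$ will satisfy $\gamma_0\gtrsim1$, so $\|H\|\lesssim\varepsilon$.

### 4.2 Main Results

The first lemma says that the selected triplets carry enough information, however the error is distributed among the entries.

**Lemma 1 (Expected progress).** *There are parameters $\beta_0,\gamma_0,\tau,\beta,\gamma\in(0,1]$, all $\gtrsim1$, and $b\lesssim1$, with the following properties. In round 0,*
$$\|W-\beta_0G\|\le1-4\gamma_0 .$$
*For every estimate admissible at level $\varepsilon$,*
$$\|H-\beta G\|\le(1-4\gamma)\,t\varepsilon .$$

*Proof.* See Appendix B. ∎

The second lemma measures the cost of reusing points.

**Lemma 2 (Variance of a batch).** *Let $r\lesssim1$ and let $\hat W$ be admissible at level $\varepsilon$. For every $((r+2)k,(r+2)\Delta)$-pattern $\Omega$,*
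$$\sum_{(i,j)\in\Omega}\operatorname{Var}\tilde G_{ij}\lesssim\varepsilon^2\Big(\frac{\Delta_*}N+\frac{k_*}{N^2}\Big)+\varepsilon\,\frac{(1+\eta/p)\,k_*}{qN^3}+\varepsilon\,\frac{\Delta_*}{N^2}.$$
*Under (A3) the last term can be omitted. In round 0 the bound holds with $\varepsilon=1$.*

*Proof.* See Appendix C. ∎

Under (A3), triplets that share one or two points contribute a variance proportional to $\varepsilon^2$. They impose a minimum pool size but no floor on the error. This leads to our main result.

**Theorem 1 (Recovery).** *There is an absolute constant $C$ such that the following holds. Assume (A1)–(A3) and*
$$n\ge(\kappa L)^C\big(\sqrt k+\Delta+1/p\big).\tag{3}$$
*With probability at least $1-\delta$, Algorithm 1 returns $\hat M$ with*
$$\operatorname{err}(\hat M,M)\le(\kappa L)^C\,\Big(1+\frac\eta p\Big)\,\frac{k+\Delta/p+1/p^2}{T}.$$
*Without (A3), the same holds after adding $(\kappa L)^C(\Delta+1/p)/n^2$ to the bound.*

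*Proof.* See Appendix D. ∎

On very sparse data, most pairs of points have similarity zero and $\kappa$ is large. We obtain the sharp dependence on the density for a narrower class.

Fix constants $\Delta,B\ge2$. Call a symmetric matrix *balanced* if:

- it has exactly $k\ge8\Delta^2B^2$ nonzero entries, at most $\Delta$ per row;
- their magnitudes lie in $[1,B]$;
- all the features involved have frequency $p$.

Put $\theta=\min(1,kp^2)$.

**Theorem 2 (Balanced matrices at every density).** *Let $M$ be balanced and $\eta=0$. There are a constant $C=C(\Delta,B)$ and a polynomial-time algorithm with the following guarantees, each holding with probability at least $1-\delta$.*

1. *If $n\ge CL^C(\sqrt k+1/p+1/\theta)$, then $\operatorname{err}(\hat M,M)\le CL^C\,k/(\theta^2T)$.*
2. *If $\theta\le1/C$, $n\ge CL/p$ and $T\ge CL^3/p^2$, then the support of $M$ and its signs are recovered exactly.*

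*Proof.* See Appendix E. ∎

The next theorem applies to all estimators, regardless of running time. Its first two parts use combinations of the bases of Liu and Bellet.

**Theorem 3 (Lower bounds).** *Let all frequencies equal $p$, and let $\eta=0$, $k=4m\ge128$ and $d\ge2m$. Draw $\alpha$ uniformly from $[1,2]^m$ and set*
$$M=\sum_{a=1}^m\alpha_a(e_{2a-1}+e_{2a})(e_{2a-1}+e_{2a})^\top .$$
*For every estimator, each of the following holds with probability at least $1/3$.*

1. *The error is at least $c\min\{1,k/(\theta^2T)\}$.*
2. *If $n\le c(\sqrt{k/\log k}+1/p+1/\theta)$, the error is at least $c$.*

*Moreover, let $p=1$, $d>\Delta$ and $n\le\Delta/8$. Then every estimator has error at least $c$, with probability at least $1/3$, on some matrix satisfying (A1)–(A3) with $k=2\Delta$ and $\kappa=2$.*

*Proof.* See Appendix F. ∎

The matrices in the first two parts are balanced with $\Delta=B=2$, and they satisfy (A1)–(A3) with $\kappa=3/\sqrt\theta$. Some polynomial dependence on $\kappa$ in Theorem 1 is therefore unavoidable.

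**Corollary 1 (Points and judgments).** *Let $\eta=0$, let $\varepsilon$ be below a small constant, and let $k$ be above a large constant, with $d\ge k$. Up to powers of $L$, the following resources are sufficient for error $\varepsilon$, and necessary in the worst case.*

1. *For dense data under (A1)–(A3), with fixed $\kappa\ge3$ and $2\le\Delta\le k/2$:*
$$n=\sqrt k+\Delta+(k/\varepsilon)^{1/3},\qquad T=k/\varepsilon .$$
2. *For balanced matrices: the values in Table 1.*

*If all triplets are judged, $\tilde O(\sqrt k+1/p)$ points suffice to recover the support of a balanced matrix exactly.*

| Density | Points $n$ | Judgments $T$ |
|---|---|---|
| $p\ge k^{-1/2}$ | $\sqrt k+(k/\varepsilon)^{1/3}$ | $k/\varepsilon$ |
| $k^{-1}\le p\le k^{-1/2}$ | $1/p+(kp^4\varepsilon)^{-1/3}$ | $1/(kp^4\varepsilon)$ |
| $p\le k^{-1}$ | $1/(kp^2)+(kp^4\varepsilon)^{-1/3}$ | $1/(kp^4\varepsilon)$ |

*Table 1: Resources for recovering a balanced matrix, ignoring logarithmic factors.*

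*Proof.* Combine Theorems 1–3 with $T\le n^3$. (Appendix F also covers $k$ not divisible by 4.) For the last claim, use part 2 of Theorem 2 when $\theta\le1/C$. Otherwise, part 1 with $T=n^3$ and $n=\tilde O(\sqrt k)$ gives error at most $1/(3B\sqrt k)$. The nonzero entries of $W$ have magnitude at least $1/(B\sqrt k)$, so thresholding finds them. ∎

**Remark 2 (Support before weights).** When $kp\ll1$, the support can be found from about $1/p$ points, whereas estimating the weights needs about $1/(kp^2)$ points. The weights of two disjoint bases can only be compared through a point that contains a feature of each.

## 5 Concluding Remarks

We showed that, for independent features with centered log-concave values, a sparse similarity can be recovered from judgments on a very small pool. Once the pool is large enough, and away from rank one, the error decreases as $1/T$ until the triplets are exhausted.

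The theory has limitations. It does not cover correlated features or the nonnegative values used in the experiments of Liu and Bellet, and it does not analyze their Frank–Wolfe algorithm. The guarantee holds for each fixed ground truth, rather than for all simultaneously. We have not optimized the powers of $\kappa$ and $L$, or the factor $1+\eta/p$.

## Appendix A. Technical Lemmas

Call a random vector *standard* if it has a log-concave density, mean zero and identity covariance. Given the masks, we can write $x=D_xg$ and $w=Dg'$ with $g,g'$ independent and standard.

**Lemma 3** (Lovász and Vempala, 2007, Section 5; Carbery and Wright, 2001).

- *(a) Orthogonal projections of a standard vector are standard.*
- *(b) In dimension one, a standard density at $a$ is at most $\min(1,Ce^{-c|a|})$. In dimensions one and two, it is at most $C$ everywhere and at least $c$ on the ball of radius $1/9$.*
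- *(c) If $g$ is standard and $Q$ is a nonnegative polynomial of degree at most 4, then $Q(g)\ge c\,\mathbb EQ(g)$ with probability at least $9/10$.*

We also use Harris's (1960) inequality: nonnegative nondecreasing functions of independent variables satisfy $\mathbb E\prod_aF_a\ge\prod_a\mathbb EF_a$.

**Lemma 4.** *If $g$ is standard and $\rho(U)>0$, then $\Pr(\|Ug\|\le a)\le Ca^2/\sqrt{\rho(U)}$ for all $a>0$.*

*Proof.* Let $\Gamma$ be an independent standard Gaussian matrix with two rows. By Cauchy–Binet, $\mathbb E\det(\Gamma UU^\top\Gamma^\top)=2\rho(U)$. By Lemma 3(c), this determinant is at least $c\rho(U)$ with probability at least $9/10$. For fixed $g$, Markov's inequality gives $\|\Gamma Ug\|\le5\|Ug\|$ with probability at least $9/10$. Hence
$$\tfrac45\Pr(\|Ug\|\le a)\le\Pr\big(\det(\Gamma UU^\top\Gamma^\top)\ge c\rho(U),\ \|\Gamma Ug\|\le5a\big).$$
For each such $\Gamma$, the planar vector $\Gamma Ug$ has density at most $C/\sqrt{\rho(U)}$ by Lemma 3. ∎

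**Lemma 5.** *The following bounds are typical for fixed $a$, $U$ and $\Omega$.*

- *(a) Given the masks, $|\langle a,x\rangle|\lesssim\|D_xa\|$ and $|\langle a,w\rangle|\lesssim\|Da\|$.*
- *(b) Let $U$ be symmetric and $K$-flat, with $\|U\|,K\lesssim1$. Then $\|D_xUD\|$, $\|DUx\|$ and $|x^\top Uw|$ are all $\lesssim1$.*
- *(c) Let $\Omega$ be as in Lemma 2. Then*
$$\max_j\sum_{i:(i,j)\in\Omega}x_i^2\lesssim\Delta_*,\qquad\max_i\sum_{j:(i,j)\in\Omega}y_j^2\lesssim\Delta_*,\qquad\sum_{(i,j)\in\Omega}x_i^2y_j^2\lesssim k_* .$$

*Proof.* Part (a) follows from Lemma 3(a,b).

Put $\sigma_i=(D_x)_{ii}^2$ and $\sigma_j'=(D_y)_{jj}^2$. For $c_i\ge0$, Bernstein's inequality shows that typically $\sum_ic_i\sigma_i\lesssim\sum_ic_i+\max_ic_i/p_i$. Given an array $c_{ij}\ge0$, apply this to each column and to the row sums, and then to $\sigma'$. Typically,
$$\sum_{i,j}c_{ij}\sigma_i\sigma_j'\lesssim\sum_{i,j}c_{ij}+\max_i\frac{\sum_jc_{ij}}{p_i}+\max_j\frac{\sum_ic_{ij}}{p_j}+\max_{i,j}\frac{c_{ij}}{p_ip_j}.$$

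For (b), take $c_{ij}=U_{ij}^2$, repeat with $z$ in place of $y$, and then use (a). For (c), take the indicator of $\Omega$, and use $x_i^2\lesssim\sigma_i$ and $y_j^2\lesssim\sigma_j'$. ∎

**Lemma 6.** *Let $F$ be a function of a triplet and its judgment, and let $\tilde F$ be its batch estimate as in (2). Then*
$$\operatorname{Var}\tilde F\le\sum_{\emptyset\ne I\subsetneq\{x,y,z\}}\frac{\mathbb E\big(\mathbb E[F\mid I]\big)^2}{N^{|I|}}+\frac{\mathbb EF^2}{qN^3}.$$
*The median of $R$ independent copies is within $2(\operatorname{Var}\tilde F)^{1/2}$ of $\mathbb EF$ with probability at least $1-e^{-R/8}$.*

*Proof.* Two distinct triplets that share exactly the positions $I$ contribute covariance $\operatorname{Var}\mathbb E[F\mid I]$. They form at most a fraction $N^{-|I|}$ of all pairs. A triplet paired with itself contributes at most $\mathbb EF^2/q$. The last claim follows from the inequalities of Chebyshev and Hoeffding. ∎

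## Appendix B. Proof of Lemma 1

**Round 0.** Let $v=x^\top Ww$. Exchanging $y$ and $z$ gives $\langle G,W\rangle=\frac12\mathbb E|v|$. We have $\mathbb Ev^2=2$, and typically $|v|\lesssim1$ by Lemma 5(b). Thus $\langle G,W\rangle\ge c_0$ for some $c_0\gtrsim1$.

The variables $x_iy_j$ are orthonormal, so Bessel's inequality gives $\|G\|\le1$. Taking $\beta_0=c_0$ and $\gamma_0=c_0^2/8$ proves the first claim.

**Later rounds.** Now let $v=x^\top Hw$, so that the noiseless judgment is $\operatorname{sign}(u+v)$. By Lemma 5(a), typically $|v|\lesssim\|D_xHD\|\lesssim\varepsilon/p$. Choose $b\lesssim1$ so that $|v|\le b\varepsilon/p$ is typical.

Averaging (1) over the label noise gives
$$f_0=\omega\,\mathbb 1[|u|\le b\varepsilon/p]\,\big(\operatorname{sign}(u+v)-\operatorname{sign}u\big).$$
This vanishes outside the event $\mathcal E=\{\omega=1,\ |u|\le|v|\}$, so dropping the second factor has a negligible effect. Since $f_0$ is antisymmetric in $y$ and $z$, we have $\langle G,H\rangle=\frac12\mathbb E[f_0v]$.

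*Step 1: reduction to a polynomial.* Condition on $x$, $D_y$ and $D_z$, which determine $\omega$. Put $a=tDWx$ and $a'=D\hat Wx$, and let
$$Q=\|a\|^2\|a'\|^2-\langle a,a'\rangle^2 .$$
Suppose $Q>0$, and let $\phi$ be the angle between $a$ and $a'$. The function
$$g\mapsto\big(\operatorname{sign}\langle a,g\rangle-\operatorname{sign}\langle a',g\rangle\big)\langle a-a',g\rangle$$
is nonnegative, positively homogeneous, and depends only on a planar projection of $g$. By Lemma 3, its mean under any standard law is at least $c$ times its Gaussian mean. The Gaussian mean is
$$\sqrt{2/\pi}\,(\|a\|+\|a'\|)(1-\cos\phi).$$
Now $1-\cos\phi\ge Q/(2\|a\|^2\|a'\|^2)$, and typically $\|a\|,\|a'\|\lesssim1$. When $Q=0$, we only use nonnegativity. Therefore
$$\mathbb E[\omega Q]\lesssim\langle G,H\rangle+\mathrm{negl}.\tag{4}$$

*Step 2: an identity.* Let $H_j$ and $\hat W_j$ denote columns. Put $E^{jl}=H_j\hat W_l^\top-H_l\hat W_j^\top$, and let $C^{jl}$ be its symmetric part. Lagrange's identity gives
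$$Q=\sum_{j<l}D_{jj}^2D_{ll}^2\,(x^\top C^{jl}x)^2 .$$
Since $H$ and $\hat W$ are symmetric, direct expansion gives
$$\sum_{j<l}\|E^{jl}\|^2=\|H\|^2\|\hat W\|^2-\operatorname{tr}(H^2\hat W^2),\qquad\sum_{j<l}\operatorname{tr}\big((E^{jl})^2\big)=\operatorname{tr}(H^2\hat W^2)-\langle H,\hat W\rangle^2 .$$
Averaging the two equations, and using $\|\hat W\|=1$ and $H\perp\hat W$, we obtain
$$\sum_{j<l}\|C^{jl}\|^2=\tfrac12\|H\|^2 .\tag{5}$$

*Step 3: the tests retain enough triplets.* Let $g$ have independent standard coordinates. For symmetric $U$,
$$\operatorname{Var}(g^\top Ug)=\sum_iU_{ii}^2\operatorname{Var}(g_i^2)+2\sum_{i\ne j}U_{ij}^2\ge c\|U\|^2,$$
because the density of $g_i$ is at most 1. Given the masks, the mean of $Q$ is therefore at least $cQ_0$, where
$$Q_0=\sum_{j<l}D_{jj}^2D_{ll}^2\,\|D_xC^{jl}D_x\|^2 .$$
Apply Lemma 3(c) to $Q$, $\Pi_1$ and $\Pi_2$ as polynomials in the values of $x$. A union bound gives
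$$\mathbb E[Q\Pi_1\Pi_2\Pi_3\mid\text{masks}]\ge c\,Q_0\,\|D_x\hat WD_y\|^2\,\|D_x\hat WD_z\|^2\,\Pi_3 .$$

The four factors on the right are nonnegative and nondecreasing in the masks. By (5), $\mathbb EQ_0\ge2\|H\|^2$. The next two factors have mean 1. The last is either 1 or has mean $4\rho(\hat W)\ge1/\kappa$. Harris's inequality yields
$$\mathbb E[Q\Pi_1\Pi_2\Pi_3]\ge c\|H\|^2/\kappa .$$

Typically each $\Pi_i\lesssim1$, so $\Pi_1\Pi_2\Pi_3\lesssim\omega+\tau$. Also $Q\le\|DHx\|^2\|a'\|^2$, so $\mathbb EQ\lesssim\|H\|^2+\mathrm{negl}$. It follows that
$$\|H\|^2\lesssim\mathbb E[\omega Q]+\tau\|H\|^2+\mathrm{negl},$$
with a hidden factor that does not depend on $\tau$. Choose $\tau\gtrsim1$ small enough to absorb the middle term. By (4), for some $c_1\in(0,1]$ with $c_1\gtrsim1$,
$$\langle G,H\rangle\ge c_1\|H\|^2-\mathrm{negl}.\tag{6}$$

*Step 4: size of the update.* Let $\pi_z=\Pr(\mathcal E\mid x,y,D_z)$, and define $\pi_y$ symmetrically. Under this conditioning, if $\omega=1$ then $u$ has density at most $\tau^{-1/2}$. Typically $|v|\lesssim|x^\top Hy|+\|D_zHx\|$. Hence $\pi_z\lesssim|x^\top Hy|+\|D_zHx\|+\mathrm{negl}$, and
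$$\mathbb E\pi_y^2=\mathbb E\pi_z^2\lesssim\|H\|^2+\mathrm{negl}.\tag{7}$$

Fix $x$, $z$ and a unit vector $e$. By Lemma 5(a), Cauchy–Schwarz and $\mathbb E\|D_ye\|^2=1$,
$$|\mathbb E_y[\langle e,y\rangle f_0]|\lesssim\mathbb E_{D_y}\big[\|D_ye\|\,\pi_y\big]+\mathrm{negl}\le(\mathbb E_{D_y}\pi_y^2)^{1/2}+\mathrm{negl}.$$
Taking the supremum over $e$, squaring and averaging gives
$$\mathbb E\,\|\mathbb E_y[yf_0]\|^2\lesssim\mathbb E\pi_y^2+\mathrm{negl}.\tag{8}$$
By Jensen's inequality in $z$ and Bessel's inequality in $x$, the left side is at least $\|G\|^2$. Thus $\|G\|^2\le c_2\|H\|^2+\mathrm{negl}$ with $1\le c_2\lesssim1$.

Take $\beta=c_1/c_2$. By (6),
$$\|H-\beta G\|^2\le(1-c_1^2/c_2)\|H\|^2+\mathrm{negl}.$$
Since $\|H\|\le t\varepsilon$ and $\varepsilon\ge n^{-3}$, the claim follows with $\gamma=c_1^2/(16c_2)$. ∎

## Appendix C. Proof of Lemma 2

We keep the notation of Appendix B. By (7), $\Pr(\mathcal E)\lesssim\varepsilon$.

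**Integrating over the first point.** Let $\pi_x=\Pr(\mathcal E\mid y,z,D_x)$. We always have $\mathbb E\pi_x^2\le\Pr(\mathcal E)\lesssim\varepsilon$. We claim that, under (A3),
$$\mathbb E\pi_x^2\lesssim\varepsilon^2 .\tag{9}$$

Suppose first that $\rho(\hat W)<1/(4\kappa)$. Assumption (A3) gives $\rho(W)\ge1/(2\kappa)$. Since both matrices have norm one,
$$|\rho(W)-\rho(\hat W)|\le\|W^2-\hat W^2\|\le2\|W-\hat W\|\le2\sqrt2\,\varepsilon .$$
Thus $\varepsilon\gtrsim1$, and (9) is immediate.

Otherwise, put $U=D_x\hat WD$ and $h=\|D_xHD\|$. The event $\mathcal E$ requires $\rho(U)\ge\tau$. Write $w=Dg$. Given $y$, $z$ and $D_x$, the score $u$ has standard deviation $\|Ug\|$. Typically $|v|\lesssim h$. Hence
$$\mathbb E\pi_x^2\lesssim\mathbb E\Big[\mathbb 1[\rho(U)\ge\tau]\,\min\big(1,h^2/\|Ug\|^2\big)\Big]+\mathrm{negl}.$$
For masks with $\rho(U)\ge\tau$, Lemma 4 gives
$$\mathbb E_g\min\Big(1,\frac{h^2}{\|Ug\|^2}\Big)=\int_0^1\Pr\big(\|Ug\|^2\le h^2/a\big)\,da\le\Lambda^{-A}+\frac{CAL\,h^2}{\sqrt\tau}.$$
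Since $\mathbb Eh^2=2\|H\|^2$, this proves (9).

**The seven terms.** Apply Lemma 6 to $F_{ij}=fx_iy_j$, and put
$$V_I=\sum_{(i,j)\in\Omega}\mathbb E\big(\mathbb E[F_{ij}\mid I]\big)^2 .$$
Let $\bar f=\mathbb E_zf_0$. By (7), $\mathbb E\bar f^2\lesssim\varepsilon^2$. Using Lemma 5(c) and omitting negligible terms,
$$\begin{aligned}
V_{xz}&\lesssim\Delta_*\,\mathbb E\|\mathbb E_y[yf_0]\|^2\lesssim\Delta_*\varepsilon^2,\\
V_{yz}&\lesssim\Delta_*\,\mathbb E\|\mathbb E_x[xf_0]\|^2\lesssim\Delta_*\,\mathbb E\pi_x^2,\\
V_{xy}&\lesssim k_*\,\mathbb E\bar f^2\lesssim k_*\varepsilon^2,\\
V_y&\lesssim\Delta_*\,\mathbb E\|\mathbb E_x[x\bar f]\|^2\le\Delta_*\,\mathbb E\bar f^2\lesssim\Delta_*\varepsilon^2 .
\end{aligned}$$
The first line uses (8), and the second uses the same argument with $x$ in place of $y$. The fourth uses Bessel's inequality. Jensen's inequality gives $V_x,V_z\le V_{xz}$.

Finally, given the triplet, $f$ has variance at most $16\eta\,\omega\,\mathbb 1[|u|\le b\varepsilon/p]$. The density bound on $u$ shows that this has mean $\lesssim\eta\varepsilon/p$. Therefore
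$$\sum_{(i,j)\in\Omega}\mathbb EF_{ij}^2\lesssim k_*\big(\Pr(\mathcal E)+\eta\varepsilon/p\big)\lesssim k_*(1+\eta/p)\,\varepsilon .$$
Lemma 6 now gives the stated bound.

In round 0, $|f|\le2$. Bessel's inequality and Lemma 5(c) then give the same estimates with $\varepsilon=1$. ∎

## Appendix D. Proof of Theorem 1

Take the parameters of Lemma 1, together with $r=\lceil3/\min(\gamma_0,\gamma)^2\rceil$ and
$$\varepsilon_*=(\kappa L)^{C_1}\Big(\frac{(1+\eta/p)k_*}{T}+\frac{\Delta_*}{n^2}\Big).$$
Here $C_1$ is a large constant, and the second term is omitted under (A3). If $\varepsilon_*>1$, the theorem is trivial, since the error never exceeds 2. So assume $\varepsilon_*\le1$.

We have $\varepsilon_*\ge n^{-3}$, so there are at most $J=2+\lceil3\gamma^{-1}\log n\rceil\lesssim1$ rounds. Take $R=\lceil8\log(J\Lambda^2/\delta)\rceil$ and $N=\lfloor n/(3RJ)\rfloor$. By (3), $N\gtrsim n$.

Condition on the earlier rounds, and suppose that $\hat W$ is admissible at a level $\varepsilon\ge\varepsilon_*$. The new batches are independent of $\hat W$. By Lemma 6, with probability at least $1-\delta/J$, every entrywise median is within two standard deviations of the corresponding entry of $G$.

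On this event, Lemma 2 controls the estimation error on all patterns at once, because it bounds a sum of deterministic variances. Note that $\sqrt{k_*}\le2(\sqrt k+\Delta+1/p)$. For large enough $C_1$ and $C$, every pattern $\Omega$ in Proposition 1 therefore satisfies
$$\|(\hat G-G_{\rm sym})_\Omega\|\le\min(\gamma_0,\gamma)\,\varepsilon,$$
where $G_{\rm sym}$ is the symmetric part of $G$.

Since $H$ is symmetric, Lemma 1 also holds with $G_{\rm sym}$ in place of $G$. The matrix $tW$ is $(\kappa/\gamma_0)$-flat by (A2). Proposition 1 gives
$$\|Z-tW\|\le(1+\gamma)\big((1-4\gamma)t\varepsilon+\gamma\varepsilon\big)\le(1-\gamma)\,t\varepsilon .$$
Thus $Z$ makes an acute angle with $W$, whose sine is at most $(1-\gamma)\varepsilon$. Also $\|Z\|\ge t(1-\varepsilon)\ge\gamma_0$, so $Z/\|Z\|$ is $(\kappa/\gamma_0^2)$-flat. If another round follows, its input is admissible.

The same argument in round 0 gives $\|Z-W\|\le1-\gamma_0$, which starts the induction. With probability at least $1-\delta$ all rounds succeed, and then
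$$\operatorname{err}(\hat M,M)=\|\hat W-W\|\le\sqrt2\,\varepsilon_* .\qquad∎$$

## Appendix E. Proof of Theorem 2

Here constants may depend on $\Delta$ and $B$. Let $\theta_0$ be a small constant.

Suppose $\theta\ge\theta_0$. The rows of $M$ have norm at most $B\sqrt\Delta$, while $\|M\|_\mu\ge p\sqrt k\ge\sqrt{\theta_0}$. Also $\|W\|_{\rm op}^2\le\Delta^2B^2/k\le1/2$. Theorem 1 applies with constant $\kappa$ and $k_*\le Ck$, which proves part 1 in this case.

From now on let $\theta=kp^2<\theta_0$, so that $p<\sqrt{\theta_0}$. We use the original, unscaled features. Let $\Omega_0$ be the support of $M$. An entry $(i,j)\in\Omega_0$ is *active* in $(x,y)$ if $x_iy_j\ne0$. We use half of the points for the support and half for the weights.

**Support.** For retained features $i,j$, let $F=\ell\,x_iy_j/(p_ip_j)$. Condition on $x_iy_j\ne0$. The probability that an entry other than $(i,j)$ is active in $(x,y)$, or that any entry is active in $(x,z)$, is at most $2\theta+3\Delta p$. This event depends only on the masks, and outside it $\ell=\operatorname{sign}(M_{ij}x_iy_j)$. Hence
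$$\big|\mathbb EF-\operatorname{sign}(M_{ij})\,\mathbb E|g_i|\,\mathbb E|g_j|\big|\le2(2\theta+3\Delta p)\le1/100 .$$
Moreover $\mathbb E|g_i|\ge1/4$, since the density of $g_i$ is at most 1.

The variable $|x_i|/p_i$ has mean at most 1 and second moment at most $1/p$. Lemma 6 gives
$$\operatorname{Var}\tilde F\le\frac3{pN}+\frac3{p^2N^2}+\frac1{p^2qN^3}.$$
Under the conditions of part 2, the medians of $O(L)$ batches are all within $1/100$ of their targets with probability at least $1-\delta/2$. Thresholding at $1/32$ recovers the signed support. This proves part 2. Its conditions on $n$ and $T$ also hold whenever the bound in part 1 is below 2.

**Weights.** For $e\in\Omega_0$, put $\varphi_e=\log|M_e|$. Let $e=(i,j)$ and $e'=(i',j')$ with $i\ne i'$. A triplet has *type* $(e,e')$ if:

- $e$ is the only entry active in $(x,y)$;
- $e'$ is the only entry active in $(x,z)$;
- $M_ex_iy_j$ and $M_{e'}x_{i'}z_{j'}$ are both positive.

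The signed support determines the type. For such a triplet,
$$\ell=\operatorname{sign}(\varphi_e-\varphi_{e'}-\zeta),\qquad\zeta=\log|x_{i'}z_{j'}|-\log|x_iy_j| .$$

Call $e'$ *compatible* with $e$ if $(i',j),(i,j')\notin\Omega_0$. At most $2\Delta^2$ entries are incompatible with a given $e$. The first two conditions above have probability at most $p^4$. For compatible entries they have probability at least $p^4/2$, by a union bound as before.

The variable $\zeta$ is a signed sum of four independent variables of the form $\log|g|$. By Lemma 3(b), each has a bounded density. Also, the law of $\zeta$ restricted to the positivity event has density at least $c$ on $[-2\log B,2\log B]$.

Write $\operatorname{osc}h=\max_eh_e-\min_eh_e$. Suppose that an estimate $\hat\varphi$ has error $h=\varphi-\hat\varphi$ with $\operatorname{osc}h\le\varepsilon\le\log B$. This holds initially with $\hat\varphi=0$ and $\varepsilon=\log B$. Define
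$$F_e=\ell-\operatorname{sign}(\hat\varphi_e-\hat\varphi_{e'}-\zeta)$$
on triplets of type $(e,e')$ for some $e'$, and $F_e=0$ otherwise. The density bounds give
$$\mathbb EF_e=\sum_{e'}c_{ee'}(h_e-h_{e'}),$$
where $0\le c_{ee'}\le C_2p^4$, and $c_{ee'}\ge cp^4$ for compatible entries.

Adding $\mathbb EF_e/(C_2kp^4)$ to each $\hat\varphi_e$ multiplies $h$ by a stochastic matrix. Any two rows of this matrix have entries at least $c/k$ in at least $k-4\Delta^2\ge k/2$ common columns. The update therefore reduces $\operatorname{osc}h$ by a factor $1-c$. It remains to estimate each $\mathbb EF_e$ to within a small multiple of $\varepsilon kp^4=\varepsilon p^2\theta$.

Let $X$ count the entries outside row $i$ that are active in $(x,z)$, and put
$$Y=\frac{\mathbb 1[x_i\ne0]}p\cdot\frac{\mathbb 1[y_j\ne0]}p\cdot\frac X\theta .$$
The three factors are independent and have mean at most 1. Given the masks and any two of the points, $\zeta$ still has a bounded density. Thus, for every proper subset $I$ of $\{x,y,z\}$,
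$$|\mathbb E[F_e\mid I]|\le C\varepsilon p^2\theta\,\mathbb E[Y\mid I],\qquad\mathbb EF_e^2\le C\varepsilon p^2\theta .$$

Both $\mathbb E[X\mid x]$ and $\mathbb E[X\mid z]$ are at most $\Delta p$ times a binomial variable of mean at most $kp$. Also $\mathbb EX^2\le\theta(1+2\Delta p+\theta)$. With $\nu=1/p+1/\theta$, we obtain the following bounds, up to constants.

| $I$ | $x$ | $y$ | $z$ | $xy$ | $xz$ | $yz$ |
|---|---|---|---|---|---|---|
| $\mathbb E(\mathbb E[Y\mid I])^2$ | $\nu$ | $1/p$ | $p\nu$ | $\nu/p$ | $1/(p\theta)$ | $\nu$ |

Each is at most $\nu^{|I|}$. Lemma 6 yields
$$\frac{\operatorname{Var}\tilde F_e}{(\varepsilon p^2\theta)^2}\le C\Big(\frac\nu N+\frac{\nu^2}{N^2}+\frac{k}{\varepsilon\theta^2qN^3}\Big).$$

Use $O(L)$ rounds, each with $O(L)$ fresh batches. With probability at least $1-\delta/2$, the bound on $\operatorname{osc}h$ decreases geometrically until it is at most $CL^6k/(\theta^2T)$.

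The entries $\operatorname{sign}(M_e)\exp(\hat\varphi_e)$ then agree with a positive multiple of $M$ up to relative error $C\operatorname{osc}h$. Taking the symmetric part proves part 1. ∎

## Appendix F. Proof of Theorem 3

We condition on the points, on the set of judged triplets and on the estimator's internal randomness. All of these are independent of $\alpha$.

The $m$ bases are orthogonal and have equal norms. If the error is at most $\varepsilon$, then $\alpha$ lies within distance $2\varepsilon\sqrt m$ of a line determined by the estimate.

For $m/2\le j\le m$, the points of $[1,2]^j$ within this distance of a line lie in a cylinder of length $\sqrt j$. Their volume is at most
$$\sqrt j\,(2\varepsilon\sqrt m)^{j-1}\Big(\frac{2\pi e}{j-1}\Big)^{(j-1)/2}\le(C\varepsilon)^{j-1}.\tag{10}$$

**Too few judgments.** A basis contributes to a triplet only if it meets the mask of $x$ and the mask of $y$ or $z$. This has probability at most $8p^2$, independently across bases. A judgment can depend on $\alpha$ only if at least two bases contribute, which has probability at most $2\theta^2$.

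With probability at least $3/4$, there are $J\le8\theta^2T$ such judgments. Each is the sign of a linear form in $\alpha$. The $J$ hyperplanes divide $\mathbb R^m$ into at most $2\big(e(J+m)/(m-1)\big)^{m-1}$ open cells, and the estimate is constant on the part of each cell inside the cube. By (10), the probability of error at most $\varepsilon$ is at most
$$2\big(C\varepsilon(J+m)/m\big)^{m-1}.$$
This is below $1/4$ when $\varepsilon\le c\min\{1,k/(\theta^2T)\}$, which proves part 1.

**Too few points.** The judgments with a given first point are determined by a ranking, with ties, of the other points. There are therefore at most $n^{n^2}$ possible observations. By (10), the success probability is at most $n^{n^2}(C\varepsilon)^{m-1}$. This is below $1/4$ if $\varepsilon\le c$ and $n\le3c\sqrt{k/\log k}$.

Next, call a point *mixed* if its mask meets at least two bases. A judgment whose first point is not mixed does not depend on $\alpha$. A given point is mixed and meets a given basis with probability at most
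$$2p\min(1,2mp)\le2\min(p,\theta).$$
Suppose $n\le3c\max(1/p,1/\theta)$. By Markov's inequality, with probability at least $3/4$, at least half of the bases meet no mixed point. Their weights do not affect the data. Applying (10) to these coordinates bounds the success probability by $1/4$ for a small constant $\varepsilon$.

The hypothesis of part 2 implies one of these two cases.

When $k$ is not divisible by 4, as allowed in Corollary 1, add up to three matrices $e_ie_i^\top$ on new features and treat them as further bases. The arguments above are unchanged apart from constants.

**A long row.** Let $p=1$ and $M=e_1v^\top+ve_1^\top$, where $v$ is uniform on the unit sphere of $\Delta$ coordinates other than the first. This matrix satisfies (A1)–(A3) with $k=2\Delta$ and $\kappa=2$.

The data depend on $v$ only through its projection $v_0$ onto a subspace of dimension at most $n$. Given $v_0$, the vector $v-v_0$ is symmetrically distributed. Any unit-norm estimate therefore has $\langle\hat W,W\rangle\le\|v_0\|$ with conditional probability at least $1/2$.

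If $n\le\Delta/8$, Markov's inequality gives $\|v_0\|^2\le1/2$ with probability at least $3/4$. Hence $\|\hat W-W\|^2\ge2-\sqrt2$ with probability at least $3/8$. The same then holds for some fixed $v$. ∎
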